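# The Optimal Cost of Learning from Explorative Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a recommender system that must identify the best of $K$ arms, with error probability $\delta$, from the accept/reject decisions of a user who is still learning her own utilities. Yao et al. (2022a) introduced this problem and gave a bound with leading term $(K/\delta)^{1/\alpha}$, where $\alpha$ measures the user's tendency to explore. They left the right dependence on $K$ open. We give a deterministic algorithm whose leading term does not depend on $K$ and which incurs only logarithmically many rejections per arm. With randomization, the cost even decreases in $K$. For Gaussian rewards, a small lower bound $\epsilon$ on the gap, and small $\delta$, the optimal number of recommendations is
$$\Theta\left(\Big(\frac{\sqrt{\log(1/\delta)}\,\log(1/\epsilon)}{K\delta}\Big)^{1/\alpha}\right).$$
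For deterministic systems, the optimum is the same expression without $K$.

## 1 Introduction

A recommender system usually sees whether a suggestion was taken, but not how much it was enjoyed. The user, in turn, discovers her tastes only by consuming what is suggested. Yao et al. (2022a) captured both features in a $K$-armed bandit model, in which the user keeps a confidence interval for each arm and declines any arm whose interval lies below that of another. For their algorithm BAIR, they state that
$$O\Big((K/\delta)^{\frac1\alpha}+K^{1+\frac1{2\alpha}}\delta^{-\frac1{2\alpha}}\sqrt{\log\tfrac K\delta}+\tfrac{\alpha K}{\Delta_1^2}\log\tfrac{K}{\delta\Delta_1}\Big)\tag{1}$$
recommendations identify the best arm with probability $1-2\delta$, where $\Delta_1$ is the smallest gap. Their lower bound is $\delta^{-1/\alpha+o(1)}$, and they ask for the correct dependence on $K$.

We answer this question in two steps. First, we remove $K$ from the leading term of (1), and reduce the number of rejections, which is the middle term, from polynomial to logarithmic in $1/\delta$. Second, we show that for small $\delta$ one random choice saves a further factor $K^{1/\alpha}$. We then prove a lower bound that matches up to a constant factor.

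The lower bound also corrects (1). Already for $K=2$, no algorithm achieves $O(\delta^{-1/\alpha})$ while being correct on all instances. An extra logarithmic factor is unavoidable, and we determine it.

**Related Work.** The closest work is Yao et al. (2022a), and we know of no later improvement of its bounds. We borrow four of its ideas: the sweeping loop, the largest empirical mean as a potential, elimination with balanced counts, and a hard instance built on one unlucky reward.

A second direction studies other kinds of learning agents. Yao et al. (2022b) consider pairwise comparisons with linear utilities, Liu and Ratliff (2025) allow payments, and Abdel Sadek et al. (2026) consider a passive observer. Their protocols differ from ours and do not give bounds for it.

The third direction is sequential testing. We use peeling as in Garivier (2013) and mixtures of likelihood ratios as in Robbins (1970). The idea that an error budget must be divided among the possible gaps goes back to Farrell (1964), and underlies the gap entropy of Chen et al. (2017). With observed rewards, the cost is logarithmic in the inverse error budget (Garivier and Kaufmann, 2016). Here it is polynomial, so this division changes the leading term.

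## 2 Modeling the Explorative User

We use the model of Yao et al. (2022a). There are $K\ge2$ arms with independent rewards. Those of arm $i$ are i.i.d. and 1-sub-Gaussian with mean $\mu_i$. Each step has three parts:

1. The system recommends an arm.
2. The user accepts or rejects it. On acceptance, she privately receives its next reward.
3. The system sees her decision.

In the upper bounds we name the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, an order unknown to the system. Let $\Delta_i=\mu_1-\mu_i$ for $i\geq 2$, $\Delta_1=\Delta_2$, and $H=\sum_i\Delta_i^{-2}$.

Write $n_i$ for the current number of acceptances of arm $i$ (its *count*), $\hat\mu_i$ for its empirical mean, and $n=\sum_in_i$. At step $t$, the user's interval for arm $i$ has endpoints
$$lcb_i=\hat\mu_i-\frac{b_t}{\sqrt{n_i}},\qquad ucb_i=\hat\mu_i+\frac{b_t}{\sqrt{n_i}},\qquad b_t^2=\max\{0,2\alpha\log(\rho_tn)\}.$$
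The interval is the whole line if $n_i=0$. Here $\alpha>0$, and $\rho_t\in[\rho_0,\rho_1]\subset(0,\infty)$ is any function of the history. The system knows $\alpha,\rho_0,\rho_1$. All constants, including implied ones, depend only on these three numbers.

**The decision rule.** Arm $j\ne i$ *blocks* arm $i$ if $lcb_j\ge ucb_i$. The user rejects exactly the blocked arms. If $j$ blocks $i$, then
$$\hat\mu_j-b/\sqrt{n_j}\ \ge\ \hat\mu_i+b/\sqrt{n_i}\qquad\text{for every }b\le b_t.\tag{2}$$

**Notation.** Throughout, $\delta\le1/3$, $\ell=\log(1/\delta)$ and $\beta(x)=\sqrt{2\alpha\log(\rho_0x)}$. "Gaussian" means Gaussian with unit variance. We draw all rewards in advance. Let $Z_{i,m}$ be the sum of the first $m$ centered rewards of arm $i$, divided by $\sqrt m$, and let $Z_i=Z_{i,n_i}$.

## 3 Optimal Learning from Revealed Preferences

Like BAIR, our deterministic algorithm first collects acceptances in order to widen the user's intervals. For a large constant $C_1$, set
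$$N_1=K+\big\lceil C_1(\ell^{3/2}/\delta)^{1/\alpha}\big\rceil .$$

> **Algorithm 1: Phase-1 Sweeping.** Cycle through the arms, recommending each until it is rejected. Halt as soon as $n=N_1$.

This many acceptances keep the best arm's upper bound above its mean. Other arms may still be overestimated enough to block it, so a single rejection cannot justify elimination. Phase-2 instead revisits every arm under a slowly growing cap. Set
$$\kappa=\sqrt{1+2/\alpha},\qquad\gamma=1+1/\kappa,\qquad M_s=\gamma^{2s},$$
and let $q$ be the least integer with $\gamma^q\ge15\kappa(\kappa+1)$.

> **Algorithm 2: Phase-2 Capped Sweeping.** For rounds $s=0,1,2,\dots$:
> 1. Give each arm $i$ a turn: while $n_i<M_s$, recommend $i$, ending the turn if it is rejected.
> 2. If $M_{s-2q}\ge N_1$ and exactly one arm has count at least $M_{s-2q}$, output that arm.

**Theorem 1.** *On every instance, with probability at least $1-\delta$, Phase-1 followed by Phase-2 outputs the best arm after*
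$$O\Big(\big(\ell^{3/2}/\delta\big)^{1/\alpha}+(K+H)\log(K+H)\Big)$$
*recommendations, of which $O\big(K\log\frac{K+H}{\delta}\big)$ are rejected.*

For small $\delta$, a preliminary phase does better. Fix a target gap $\epsilon\in(0,1]$ such that, for a large constant $C_*$,
$$\ell\ge C_*\,\epsilon^{-2}\log^2(K/\epsilon).\tag{3}$$
Let $\Lambda=\log\ell$. If the rewards are known to be Gaussian, take $\Lambda=\log(e/\epsilon)$ instead. For a large constant $C_0$, set
$$N_0=\Big\lceil\frac1{\rho_0}\Big(\frac{C_0\Lambda\sqrt\ell}{K\delta}\Big)^{1/\alpha}\Big\rceil,\qquad L=\big\lceil64\beta(N_0)^2/\epsilon^2\big\rceil+1 .$$

> **Algorithm 3: Phase-0 Anchoring.**
> 1. Draw an *anchor* $X$ uniformly from the arms and recommend it $N_0$ times.
> 2. Make $L$ passes. In each, recommend once every arm other than $X$ that has never been rejected.
> 3. Recommend $X$ once more.
> 4. If exactly one arm has never been rejected, output it. Otherwise run Phase-1 and Phase-2.

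Step 1 meets no rejection, because no other arm has been tried.

**Theorem 2.** *Under (3), Algorithm 3 retains the guarantee of Theorem 1, whatever the gaps. If $\Delta_1\ge\epsilon$, then with probability at least $1-\delta$ it outputs the best arm after*
$$O\Big(\Big(\frac{\Lambda\sqrt\ell}{K\delta}\Big)^{1/\alpha}\Big)$$
*recommendations, of which $K-1$ are rejected. The same holds with a fixed anchor if $K$ is deleted from $N_0$ and from the displayed bound.*

Table 1 separates the costs. The proofs are in the appendices.

*Table 1: Upper bounds for each phase.*

| Phase | Acceptances | Rejections |
|---|---|---|
| 0 | $2N_0$ | $K$ |
| 1 | $N_1$ | $0$, or $O(K\log N_1)$ after Phase-0 |
| 2 | $O(N_1+H\log(N_1+H))$ | $O(K\log(N_1+H))$ |

### 3.1 Upper Bound for Phase-2

Counts depend on rewards, so we need a deviation bound that is uniform in the count. The following one is standard (cf. Garivier, 2013).

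**Lemma 3.** *For $x\ge1$ and $1\le u\le v$,*
$$\mathbb P\big(\exists m\in[u,v]:Z_{i,m}\ge x\big)\le2\big(1+x\log(v/u)\big)e^{-x^2/2}.$$
*The same holds for $-Z_{i,m}$.*

Let $\mathcal E$ be the event that, for all $j$ and $m$,
$$|Z_{j,m}|\le\kappa\beta(\max\{m,N_1\})\qquad\text{and}\qquad Z_{1,m}>-\beta(\max\{m,N_1\}).$$
It requires only one of the user's confidence bounds to be valid, which is why $K$ does not multiply $1/\delta$. Below, $\beta$ denotes the current value of $\beta(n)$.

**Lemma 4.** *On $\mathcal E$, the following hold in every round $s$ of Phase-2.*

*(a) At the end of its turn, each arm $j$ has $\hat\mu_j\le\mu_1+\kappa\beta/\sqrt{M_s}$.*

*(b) At the end of arm 1's turn, some arm $w=w_s$ has $n_w\ge M_s/(\kappa+1)^2$. Either $w=1$, or $w$ has just blocked arm 1 and $\hat\mu_w-\beta/\sqrt{n_w}>\mu_1$.*

Thus overestimates shrink geometrically, and each round produces a well-sampled, nearly optimal arm that keeps poor arms blocked.

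**Lemma 5.** *Suppose Phase-2 starts at $n=N_1$, after any earlier policy. Outside an event of probability $\delta/2$, $\mathcal E$ holds and Phase-2, if reached, outputs arm 1 within the bounds of Table 1.*

### 3.2 Upper Bound for Rejections in Phase-1

With a new user, Phase-1 never leaves its first arm. After Phase-0 it may have to. Yao et al. (2022a) bound the number of sweeps by about $\sqrt{N_1}$, using an additive decrease of the largest empirical mean. That quantity in fact converges geometrically.

**Lemma 6.** *Suppose every arm has been accepted before Phase-1. If $b_t\ge b$ and $\max_j|Z_j|\le z$ throughout Phase-1, where $z\ge b>0$, then it incurs $O\big(K\frac zb\log\frac{zN_1}{b}\big)$ rejections.*

### 3.3 Upper Bound for Phase-0

Let $B=\beta(N_0)$. The heavily sampled anchor can wrongly block the best arm with probability about $e^{-B^2/2}$. For two arms with similar counts, the exponent is larger by a constant factor. The main risk therefore arises when the anchor is nearly optimal. If at most two arms are nearly optimal, this has probability at most $2/K$. If three or more are, an output requires two separate large deviations.

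**Lemma 7.** *Under (3), Phase-0 takes at most $2N_0\le N_1$ steps and outputs a suboptimal arm with probability at most $\delta/2$. If $\Delta_1\ge\epsilon$, it outputs arm 1 with probability at least $1-\delta/2$. The same holds for the fixed-anchor variant.*

### 3.4 The Lower Bound

**Theorem 8.** *Let $\rho_0\ge1$. There is a constant $c>0$ such that the following holds whenever $\epsilon\le c$ and $K/\epsilon\le\delta^{-c}$. Suppose a policy outputs a suboptimal arm with probability at most $\delta$ on every Gaussian instance. Suppose also that, on those with $\Delta_1\ge\epsilon$, it outputs the best arm after at most $N$ acceptances with probability at least $1-\delta$. Then*
$$N^\alpha=\Omega\left(\frac1\delta\max\Big\{\frac{\sqrt\ell\,\log(1/\epsilon)}{K},\ \frac{e^{-4\epsilon\sqrt\ell}}{\sqrt\ell}\Big\}\right).$$
*For deterministic policies, the bound holds with $K$ deleted.*

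*Proof Sketch.* Hide two good arms, with gap $\theta$, among very poor ones. With probability $\Omega(1/K)$, the policy starts on a good arm and lets the better one reach a critical count first. From then on, the user stops sampling the other good arm before the evidence against it much exceeds $\beta(N)$ standard deviations. Integrating the likelihood ratio against $d\theta/\theta$ compares all these instances with a single tied instance. Appendix C gives the full proof.

The theorem has three consequences.

- For Gaussian rewards, under (3) and for $\epsilon\le c$, Theorem 2 is optimal up to a constant, for both randomized and deterministic policies. The second term of the maximum shows that some condition like (3) is needed for the gain in $K$.
- Take $\epsilon=\delta^{c'}$ and $K\le\delta^{-c'}$ for a small constant $c'$. On instances with $\Delta_1\ge\epsilon$, the first term of Theorem 1 dominates. It is then optimal among deterministic policies, including the factor $\ell^{3/2}$. For bounded $K$, it is optimal among all policies.
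- Taking $K=2$ and fixed $\epsilon$ shows that (1) cannot hold on all instances without a logarithmic correction. The correctness proof of BAIR applies Hoeffding's inequality at a count that depends on the rewards, which omits the prefactor in Lemma 3.

## 4 Discussions and Future Work

We determined how the leading cost of learning from an explorative user depends on the number of arms. We close with two comments.

**Forced initialization.** The gain $K^{-1/\alpha}$ uses the system's freedom to postpone trying some arms. Suppose instead that every arm must first be tried once, and $\rho_0\ge1$. Lemma 6, with $b=\beta(K)$ and $z=\kappa\beta(N_1)$, bounds the Phase-1 rejections by $O(K\log^{3/2}N_1/\sqrt{\log K})=O(N_1+K\log K)$. The total in Theorem 1 is therefore unchanged.

**Other regimes.** Our lower bound assumes $\rho_0\ge1$, which covers the UCB1 user, and it concerns the worst case over instances. The exact randomized rate outside (3), and the optimal cost on an individual instance, remain open.

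## Appendix A. Omitted Proofs from Section 3

### A.1 Proof of Lemma 3

Cover $[u,v]$ by at most $1+x\log(v/u)$ intervals of the form $[y,(1+1/x)^2y]$. On one such interval, put $\lambda=x/\sqrt y$. If $Z_{i,m}\ge x$ there, then
$$\lambda\sqrt m\,Z_{i,m}-m\lambda^2/2\ \ge\ x^2/2-(\lambda\sqrt m-x)^2/2\ \ge\ (x^2-1)/2 .$$
The exponential of the left side is a nonnegative supermartingale starting at 1. By the maximal inequality, each interval contributes at most $e^{1/2}e^{-x^2/2}$. ∎

### A.2 Proof of Lemma 4

For large $C_1$, we have $2\le\beta\le b_t\le2\beta$ throughout Phase-2, and $\beta$ never decreases. On $\mathcal E$, we have $|Z_j|\le\kappa\beta$ and $\hat\mu_1+\beta/\sqrt{n_1}>\mu_1$.

(a) We use induction over turns. If a turn ends with $n_j\ge M_s$, as it always does in round 0, the claim follows from $Z_j\le\kappa\beta$.

Otherwise some arm $k$ has blocked $j$. The last turn of $k$ was in round $s-1$ or $s$, so
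$$\hat\mu_k-\mu_1\le\gamma\kappa\beta/\sqrt{M_s}.\tag{4}$$
Since $\hat\mu_j-\mu_1\le\kappa\beta/\sqrt{n_j}$, inequality (2) gives
$$\gamma(\hat\mu_j-\mu_1)\le\hat\mu_j-\mu_1+\beta/\sqrt{n_j}\le\hat\mu_k-\mu_1 .$$
Together with (4), this proves (a).

(b) If $n_1\ge M_s$, take $w=1$. Otherwise let $w$ be an arm that has just blocked arm 1. By (2), $\hat\mu_w-\beta/\sqrt{n_w}>\mu_1$. Now (4) and $\gamma\kappa=\kappa+1$ give the bound on $n_w$. ∎

### A.3 Proof of Lemma 5

**The event $\mathcal E$.** Since $K\le N_1$, its first condition fails with probability at most
$$2K\sum_m(\rho_0\max\{m,N_1\})^{-\alpha-2}=O(N_1^{-\alpha}).$$
For the second, apply Lemma 3 on $[1,N_1]$ with $x=\beta(N_1)$, and on each $[2^rN_1,2^{r+1}N_1]$, $r\ge0$, with $x=\beta(2^rN_1)$. The sum is $O(N_1^{-\alpha}\log^{3/2}N_1)$. Hence $\mathbb P(\mathcal E^c)\le\delta/4$ for large $C_1$.

**Cost on $\mathcal E$.** Lemma 4(b) gives $\mu_{w_s}\ge\mu_1-O(\beta/\sqrt{M_s})$. As counts never decrease, $lcb_{w_s}\ge\mu_1-O(\beta/\sqrt{M_s})$ at all later times.

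An arm $i\ne1$ accepted in round $s+1$ has $1\le n_i<M_{s+1}$ and $ucb_i>lcb_{w_s}$. Therefore $\Delta_i=O(\beta/\sqrt{n_i})$ at that moment.

Consider the end of a round with $M_s\ge N_1$. All counts are at most $2M_s$, so $n\le2M_s^2$ and $\beta^2=O(\log M_s)$. Each arm $i\ne1$ has thus either never been accepted in Phase-2, or has count at most $1+O(\Delta_i^{-2}\log M_s)$. The arm $w_s$ has count at least $M_{s-2q}$.

The stopping rule is therefore met once $M_{s-2q}$ exceeds both $N_1$ and $1+O(H\log M_s)$. So the last round has $M_s=O(N_1+H\log(2+H))$. Phase-2 has at most $2M_s+K+O(H\log M_s)$ acceptances and $K(s+1)$ rejections, as claimed.

**Correctness.** Suppose $\mathcal E$ holds and round $s$ outputs $a\ne1$. Both $w_{s-q}$ and $w_s$ have count at least $M_{s-2q}$ in their respective rounds, so both equal $a$. In particular, $a$ was already the unique most accepted arm at the end of round $s-q$. Let $m_0\le2M_{s-q}$ be its count then.

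Consider the moment in round $s$ when $a$ blocks arm 1. We have $n_a\ge M_s/(\kappa+1)^2$ and $n_1<M_{s-2q}$. By the choice of $q$,
$$\kappa\sqrt{m_0/n_a}\le0.1,\qquad\kappa\sqrt{n_1/n_a}\le0.1 .$$
Put $x_s=0.9\beta(M_{s-2q})\le0.9\beta$. Two deviations must have occurred.

1. Lemma 4(b) gives $Z_a>\beta$. The centered rewards of $a$ after the first $m_0$ therefore sum to at least $\beta\sqrt{n_a}-\kappa\beta\sqrt{m_0}\ge x_s\sqrt{n_a-m_0}$.
2. By (2), $(Z_1+\beta)/\sqrt{n_1}\le\hat\mu_a-\mu_1\le\kappa\beta/\sqrt{n_a}$. Hence $Z_1\le-x_s$.

Condition on all rewards of arm 1 and on the history through round $s-q$. This determines the most accepted arm at that time. If it is not arm 1, its unused rewards are still i.i.d. with their original law. Applying Lemma 3 on $[1,2M_s]$ to each deviation bounds their joint probability by
$$O\big(x_s^2\log^2(M_s)\,e^{-x_s^2}\big)=O\big(M_s^{-1.62\alpha}\log^3M_s\big).$$
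The sum over rounds with $M_s\ge N_1$ is $O(N_1^{-\alpha})$, which is at most $\delta/4$ for large $C_1$. ∎

### A.4 Proof of Lemma 6

Suppose Phase-1 completes $R\ge1$ sweeps through the arms. Let $f_r$ be the largest empirical mean after $r$ sweeps, and let $d_r=f_r-f_R$.

By (2) and induction over the turns of sweep $r$, every arm $j$ ends its turn with $\hat\mu_j\le f_{r-1}-b/\sqrt{n_j}$. Let $j$ attain $f_r$, with count $m$. Then $d_{r-1}-d_r\ge b/\sqrt m$. The empirical mean of $j$ later stays within $2z/\sqrt m$ of $f_r$, so $d_r\le2z/\sqrt m$. Hence
$$d_{r-1}\ge\big(1+\tfrac b{2z}\big)d_r .$$
Since $d_0\le2z$ and $d_{R-1}\ge b/\sqrt{N_1}$, we obtain $(1+\frac b{2z})^{R-1}\le2z\sqrt{N_1}/b$. There are at most $K(R+1)$ rejections. ∎

### A.5 Proof of Lemma 7

Put $B=\beta(N_0)$. We fix $C_0$ and $C_1$ first and then take $C_*$ large. Condition (3) makes $\ell$ large and gives $K\le e^{\sqrt\ell}$ and $\epsilon^{-2}\le\ell$. Uniformly as $C_*\to\infty$,
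$$B^2=(2+o(1))\ell,\qquad KL=\delta^{-o(1)},\qquad N_0=\delta^{-1/\alpha+o(1)},\qquad N_0=o(N_1).$$
We may thus assume that $KL<N_0\le N_1/2$, that $2B\sqrt{L/N_0}\le1/B$, and that $B\le b_t\le2B$ in steps 2 and 3. This gives the bound on the number of steps.

Let $\mathcal G$ be the event that

- (i) $|Z_{j,N_0}|\le2B$ for all $j$, and
- (ii) $|Z_{j,m}|+|Z_{k,m'}|<1.6B$ for all $j\ne k$ and $m,m'\le L$.

Each sum $\pm Z_{j,m}\pm Z_{k,m'}$ has variance proxy 2. Therefore
$$\mathbb P(\mathcal G^c)\le2Ke^{-2B^2}+4K^2L^2e^{-0.64B^2}\le\delta/4 .$$

Put $\eta=\epsilon/200$, so that $\eta\sqrt L\le B/20$. Call arm $i$ *close* if $\mu_i\ge\mu_1-\eta$. We work on $\mathcal G$.

**Every rejection of a close arm involves the anchor.** Suppose a close arm $i\ne X$ is rejected because of $j\ne X$. By (2),
$$(Z_j-B)/\sqrt{n_j}+\eta\ \ge\ (Z_i+B)/\sqrt{n_i}.\tag{5}$$

If $n_j\ge n_i$, then $n_j\le n_i+1\le2n_i$. Multiplying (5) by $\sqrt{n_i}$ gives $|Z_i|+|Z_j|\ge(1+2^{-1/2}-0.05)B$, contrary to (ii).

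If $n_j<n_i$, then $j$ was rejected earlier. Multiplying (5) by $\sqrt{n_j}$ gives
$$Z_j\ge0.95B+\sqrt{n_j/n_i}\,(Z_i+B).$$
If $Z_i+B<0$, this yields $Z_j-Z_i\ge1.95B$, contrary to (ii). So $Z_i+B\ge0$. It follows that $Z_j\ge0.95B$ and, by (2), that $\hat\mu_j\ge\mu_i+B/\sqrt{n_j}\ge\mu_1$.

The statistics of $j$ have not changed since its rejection. The arm $k$ that blocked it therefore had $\hat\mu_k-B/\sqrt{n_k}\ge\mu_1+B/\sqrt L$ at that time. If $k=X$, this contradicts (i). Otherwise $Z_k\ge B$, which together with $Z_j\ge0.95B$ contradicts (ii).

Two kinds of rejection remain. By (2) and (i),
$$X\text{ blocks }i\ \Longrightarrow\ -Z_i\ge B-1/B+(\mu_i-\mu_X)\sqrt{n_i},\tag{6}$$
$$j\text{ blocks }X\ \Longrightarrow\ Z_j\ge B-1/B+(\mu_X-\mu_j)\sqrt{n_j}.\tag{7}$$
When the blocked arm is close, the right side is at least $0.9B$.

**Case 1: at least three arms are close.** An output requires two close arms to be rejected. If neither is $X$, then (6) contradicts (ii).

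Otherwise $X$ blocks a close arm $i$, and some $j$ blocks $X$ in step 3. Here $j\ne i$, because the statistics of $i$ and $X$ have not changed in between. Now (6) and (7) contradict (ii). So on $\mathcal G$, Phase-0 gives no output.

**Case 2: at most two arms are close.** For $x\in[B-1,B+1]$, the probability that $\max_{m\le L}Z_{j,m}\ge x$ is $O(B\Lambda e^{-x^2/2})$, and likewise for $-Z_{j,m}$. For $\Lambda=\log\ell$, this is Lemma 3. For Gaussian rewards, the counts $m\le x^2$ contribute at most $xe^{-x^2/2}$ by the Gaussian tail bound. Lemma 3 on $[x^2,L]$ handles the rest, since $L/x^2=O(\epsilon^{-2})$.

If arm 1 is rejected, then for some $j\ge2$ either $X=j$ and (6) holds with $i=1$, or $X=1$ and (7) holds. In both cases the deviation is at least $B-1/B+\min\{\Delta_j,\eta\}$. The anchor is independent of the rewards, and $\Delta_j>\eta$ for $j\ge3$. So the probability that $\mathcal G$ holds and arm 1 is rejected is at most
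$$\frac2K\cdot O\Big(B\Lambda e^{-B^2/2}\big(1+Ke^{-\eta B/2}\big)\Big).\tag{8}$$
By (3), $Ke^{-\eta B/2}\le1$. By the choice of $N_0$, (8) is then $O(\delta/C_0)$, which is at most $\delta/4$ for large $C_0$. For a fixed anchor, replace $2/K$ by 1; the larger $N_0$ gives the same conclusion.

**Success when $\Delta_1\ge\epsilon$.** Here Case 2 applies. With probability at least $1-\delta/2$, $\mathcal G$ holds and arm 1 is never rejected. In the last pass and in step 3, every surviving arm has count at least $L-1$. Its interval lies within $4B/\sqrt{L-1}\le\epsilon/2$ of its mean. Hence arm 1 blocks every other survivor. ∎

## Appendix B. Proofs of Theorems 1 and 2

With a new user, Phase-1 takes exactly $N_1$ steps. Theorem 1 follows from Lemma 5 and the inequality $x\log(N_1+x)\le x\log x+N_1$ with $x=K+H$.

For Theorem 2, Lemma 7 gives the claim for $\Delta_1\ge\epsilon$. On any instance, the exceptional events of Lemmas 5 and 7 have total probability at most $\delta$. If Phase-1 is reached, then on $\mathcal E$ Lemma 6 applies with $b=\beta(N_0)$ and $z=\kappa\beta(N_1)$. Both are $\Theta(\sqrt\ell)$, so Phase-1 incurs $O(K\log N_1)$ rejections. Summing Table 1 completes the proof. ∎

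## Appendix C. Proof of Theorem 8

We may increase $N$ so that $N\ge\delta^{-1/(2\alpha)}$, since the claimed bound is much larger. In this appendix, put $B=\sqrt{2\alpha\log(\rho_1N)}$ and $B'=B+1/B$. Then
$$B^2\ge\ell,\qquad K/\epsilon\le e^{cB^2},\qquad b_t\le B\ \text{ while }n\le N .$$
We choose $c$ after all other constants. Taking it small also forces $B$ to be large. Only times with $n\le N$ are considered. The *seed* is the policy's internal randomness.

### C.1 The first term

**Step 1: the instances.** For an ordered pair of distinct arms $(a,i)$ and $\theta\in[0,1]$, let $\mathbb P_\theta$ give mean $0$ to $a$, mean $-\theta$ to $i$, and mean $-D$ to the remaining *poor* arms.

Let $J$ be the event that, among the first $N$ rewards of each arm, every reward of a poor arm is more than $2B$ below every reward of $a$ and $i$. Choose $D\ge1$ so large that $\mathbb P_\theta(J)\ge1-\delta$ for all $\theta$. On $J$, poor arms never block $a$ or $i$. Once $a$ or $i$ has been tried, every tried poor arm is blocked.

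For $\theta>0$, put $\lambda=\log(K+\theta^{-2})$ and $M=\lceil4\alpha\lambda/\theta^2\rceil$. As $\theta\to0$, both $\log\max\{K/2,M+1\}$ and $\log(\rho_1(K+17M))$ are $(1+o(1))\lambda$, uniformly in $K$. So there is a constant $\theta_0<1$ such that, for $\theta\le\theta_0$,
$$\sqrt{\frac{2\alpha\log\max\{K/2,M+1\}}M}\ge0.7\theta,\qquad\sqrt{\frac{2\alpha\log(\rho_1(K+17M))}M}\le0.72\theta.\tag{9}$$
Take $c\le\theta_0^2$, and fix $\theta\in[\epsilon,\theta_0]$ in Steps 2–4.

**Step 2: symmetry.** Fix the seed. In the *reference run* for $\{a,i\}$, the policy faces a user who always accepts $a$ and $i$, and accepts any other arm only the first time. Call $(a,i)$ *favorable* if, in this run,

1. the first recommendation is $a$ or $i$;
2. whenever both have been tried, at least $K/2$ arms have been tried;
3. arm $i$ does not reach count $M$ before arm $a$ does.

Let $X$ be the first recommended arm. Run the policy against a user who always accepts $X$ and accepts other arms only once. List the other arms in order of first appearance, placing last those that never appear.

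The reference run for $\{X,Y\}$ agrees with this run until $Y$ appears. So at least $(K-1)/2$ choices of $Y$ satisfy condition 2. For each of them, some ordering of $\{X,Y\}$ satisfies condition 3. Hence, for every seed, at least a fraction $1/(2K)$ of the ordered pairs is favorable.

**Step 3: typical noise.** Let $h(m)=0.1\sqrt{2\alpha m\log(m+1)}$. Let $G$ be the event that $\sqrt m\,|Z_{j,m}|\le h(m)$ for $j\in\{a,i\}$ and all $m$. Its probability $p_0$ depends only on $\alpha$.

To see that $p_0>0$, let $S_k$ be a standard Gaussian random walk. By the law of the iterated logarithm, some $m_0$ satisfies $\mathbb P(\forall k:|S_k|\le h(k+m_0)/2)\ge1/2$. Apply this to the increments after time $m_0$. Independently, the first $m_0$ partial sums all lie within $h(1)/2$ of zero with positive probability.

Let $W_m$ be minus the sum of the first $m$ rewards of arm $i$, and let
$$\tau=\min\{m\ge1:W_m\ge B'\sqrt m\}.$$
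This is finite $\mathbb P_\theta$-almost surely. On $G$, $W_m\le\theta m+h(m)$. Since $\theta^2M$ and $\log(M+1)$ are $O(cB^2)$, it follows that
$$\tau>\max\{M,B^2/4\}\qquad\text{on }G.\tag{10}$$

Given $\tau\ge m$ and the first $m-1$ rewards, $W_m-B'\sqrt m$ has the form $\xi-y$, with $\xi$ standard normal and $y\ge-1$. By log-concavity of the Gaussian tail,
$$\mathbb P(\xi>y+R\mid\xi\ge y)\le2\,\mathbb P(\xi>R-1).$$
So for a large constant $R$, the event $G\cap\{W_\tau\le B'\sqrt\tau+R\}$ has probability at least $p_0/2$. It is independent of the seed.

**Step 4: if $(a,i)$ is favorable and $G\cap J$ holds, then $n_i\le\tau$.** Once both $a$ and $i$ have been tried, $G$ and $\rho_0\ge1$ give $|Z_a|,|Z_i|\le0.1b_t$.

Suppose the real run has so far followed the reference run, both arms have been tried, and $m=\max\{n_a,n_i\}\le M$. Then $n\ge\max\{K/2,m+1\}$. The function $m\mapsto\log\max\{K/2,m+1\}/m$ is nonincreasing, so (9) gives $b_t/\sqrt m\ge0.7\theta$. Each of the two intervals extends at least $0.63\theta$ on both sides of its true mean, and neither arm blocks the other.

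The two runs therefore agree until $a$ or $i$ reaches count $M$. If neither does, the claim follows from (10). Otherwise $a$ does so first.

We show by induction that $n_i\le16n_a$ from then on. This inequality gives $n\le K+17n_a$. The function $m\mapsto\log(\rho_1(K+17m))/m$ is nonincreasing, so (9) gives $1.1b_t/\sqrt{n_a}\le0.8\theta$. If $i$ is accepted at a count $m\ge1$, then $ucb_i>lcb_a$, and hence $1.1b_t/\sqrt m>0.2\theta$. Therefore
$$m<16n_a\qquad\text{and}\qquad m\le31B^2/\epsilon^2 .$$
The first inequality completes the induction.

At such an acceptance, $ucb_i>lcb_a\ge-1.1b_t/\sqrt{n_a}$ also gives
$$W_m/\sqrt m<b_t+1.1b_t\sqrt{m/n_a}.$$
If $b_t\le B/6$, the right side is at most $5.4b_t<B$. If $b_t>B/6$, then $\rho_1n\ge e^{B^2/(72\alpha)}$, so $n_a\ge(n-K)/17\ge e^{B^2/(80\alpha)}$. Since $m\le31B^2e^{2cB^2}$, the right side is at most $B'$ for small $c$. In both cases $m\ne\tau$. With (10), this shows that arm $i$ is never accepted at count $\tau$.

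**Step 5: change of measure.** Let $E$ be the event that

- the policy outputs $a$ after at most $N$ acceptances, at most $\tau$ of them on arm $i$; and
- $B^2/4\le\tau<\infty$ and $W_\tau\le B'\sqrt\tau+R$.

Its definition does not involve $\theta$. By Steps 1–4, for each $\theta\in[\epsilon,\theta_0]$, the average of $\mathbb P_\theta(E)$ over ordered pairs is at least $p_0/(4K)-2\delta\ge p_0/(8K)$. Since $\epsilon\le\theta_0^2$, some pair satisfies
$$\int_\epsilon^{\theta_0}\mathbb P_\theta(E)\frac{d\theta}\theta\ \ge\ \frac{p_0}{16K}\log\frac1\epsilon.\tag{11}$$

Fix this pair. When $\mu_i>0$, outputting $a$ is an error. The probability of outputting $a$ within $N$ acceptances depends on finitely many rewards, so it is continuous in $\mu_i$. Letting $\mu_i\downarrow0$ gives $\mathbb P_0(E)\le\delta$.

The event $E\cap\{\tau=m\}$ depends on arm $i$ only through its first $m$ rewards. Consequently,
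$$\mathbb P_\theta(E)=\mathbb E_0\big[\mathbf 1_E\,e^{\theta W_\tau-\tau\theta^2/2}\big].$$
On $E$, the value $z=W_\tau/\sqrt\tau$ lies in $[B,B+(1+2R)/B]$, so $e^{z^2/2}=O(N^\alpha)$. Complete the square and split the integral at $\theta\sqrt\tau=z/2$:
$$\int_\epsilon^{\theta_0}e^{\theta W_\tau-\tau\theta^2/2}\frac{d\theta}\theta\le e^{z^2/2}\Big(\frac{2\sqrt{2\pi}}z+e^{-z^2/8}\log\frac1\epsilon\Big)=O\Big(\frac{N^\alpha}B\Big).$$
The left side of (11) is thus $O(\delta N^\alpha/B)$. As $B\ge\sqrt\ell$, the first term follows.

For a deterministic policy, take $Y$ to be the last arm of the list in Step 2. This choice does not depend on $\theta$. Averaging over only the two orderings of $\{X,Y\}$ gives (11) without $K$.

### C.2 The second term

This part adapts the construction of Yao et al. (2022a). We may assume $N\le\delta^{-1/\alpha}$, so that $B\le2\sqrt\ell$. Choose an arm $i$ that is recommended first with probability at most $1/2$. Give it mean $-B$, give another arm $a$ mean $\epsilon$, and give all others mean $0$. Consider three independent events:

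1. Arm $i$ is not recommended first.
2. $|Z_{j,m}|\le\sqrt{2\log(16Km^2)}$ for all $j\ne i$ and all $m$.
3. The first reward of $i$ lies in $[-B-2/B,-B']$.

Their probabilities are at least $1/2$, $3/4$ and $\Omega(1/B)$.

Suppose all three hold and $n_i=1$. The most accepted arm $j\ne i$ has count $m\ge\max\{1,(n-1)/K\}$, and
$$ucb_i\le b_t-B',\qquad lcb_j\ge-\big(b_t+\sqrt{2\log(16Km^2)}\big)/\sqrt m .$$
Fix a small constant $c_1$, and take $c\le c_1/2$. If $n\le e^{c_1B^2}$, then $2b_t+\sqrt{2\log(16Km^2)}\le B$. Otherwise $m\ge e^{c_1B^2/2}/2$, which gives $lcb_j\ge-1/B$. In both cases $j$ blocks $i$. So $i$ is accepted at most once.

Let $E'$ be the event that all three hold and the policy outputs $a$ within $N$ acceptances. It has probability $\Omega(1/B)-\delta=\Omega(1/B)$, and depends on arm $i$ only through its first reward.

Now change $\mu_i$ to $2\epsilon$, so that outputting $a$ is an error. On $E'$, the likelihood ratio of the new instance to the old one is at least
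$$\exp\big(-(B+2/B+2\epsilon)^2/2\big)=\Omega\big(N^{-\alpha}e^{-2\epsilon B}\big).$$
Hence $\delta=\Omega(N^{-\alpha}e^{-2\epsilon B}/B)$. Since $B\le2\sqrt\ell$, the second term follows. ∎
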